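# Short Convergence Proofs for Successive Overrelaxation on Symmetric Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Eckhardt described the behaviour of Cryer's overrelaxation method, with 0 < ω < 2, on a linear complementarity problem whose matrix is symmetric and negative semidefinite with diagonal −1. The problem need not be solvable.

We prove his theorems under the same assumptions, each in a few lines from the standard ascent inequality. One further elementary lemma gives the stronger theorem of Luo and Tseng, that the whole sequence converges geometrically if a solution exists. No error bound or other result on polyhedra is needed. If no solution exists, every limiting direction of the iterates certifies this.

## Contents

1. Introduction
2. Convergence of overrelaxation: Some known proofs
3. The method: Preliminaries
4. Convergence of the method
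5. Instability and convergence of the whole sequence
6. Example

References

## 1. Introduction

Our purpose is to simplify the convergence theory of successive overrelaxation for the following problem.

Find $u,y\in\mathbb R^n$ such that

$$Mu+y=p,\qquad u\ge0,\quad y\ge0,\quad u^Ty=0. \tag{1.1}$$

Throughout, $p\in\mathbb R^n$, and $M$ is a symmetric negative semidefinite $(n,n)$-matrix with all diagonal entries equal to $-1$. Eckhardt [6] reduces strictly convex quadratic programs to this form, and his convergence theorems concern (1.1) alone.

For a fixed factor $0<\omega<2$ and any start $u^0\ge0$, Cryer's method produces vectors $u^r,y^r$. We prove three statements about them:

1. Along any subsequence on which $u^r$ is bounded, $y^r/\omega$ converges. Its limit solves (1.1) together with each accumulation point of that subsequence of $\{u^r\}$. This is the main theorem of [6], Theorem 5.1 there.

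2. Along any subsequence with $\|u^r\|\to\infty$, each limiting direction $v$ satisfies $v\ge0$, $Mv=0$ and $p^Tv\le0$. If $p^Tv<0$, there is no solution. These are Theorem 5.2 and Corollary 5.1 of [6].

3. If (1.1) is solvable, the whole sequence $(u^r,y^r/\omega)$ converges geometrically to a solution. Otherwise $\|u^r\|\to\infty$, and every limiting direction has $p^Tv<0$. The first half is due to Luo and Tseng [10, 11].

Apart from elementary facts on sequences, the only result taken for granted is the diagonalization of a symmetric matrix.

## 2. Convergence of Overrelaxation: Some Known Proofs

Cryer [4] treated definite $M$. Eckhardt's proof for semidefinite $M$ follows the single coordinate steps, distinguishes three cases for each, and extracts several nested subsequences.

The shortest earlier route to statement 1 that I know starts from the argument of Mangasarian [12] (see also [3], Chapter 5). An ascent inequality shows that $u^r-u^{r-1}\to0$, so accumulation points are solutions. To obtain the limit of $y^r/\omega$ as well, one then proceeds in two steps:

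1. One proves that all solutions of (1.1) have the same $y$.
2. One extracts a convergent subsequence from each subsequence of the given one, and identifies the limits by step 1.

In §4 both steps are replaced by one Cauchy estimate, obtained by applying the familiar uniqueness computation directly to two iterates. The ascent inequality is retained. Since Mangasarian's argument is already short, the saving at this stage is small.

The larger saving concerns the present-day form of the theorem, convergence of the whole sequence. Luo and Tseng settled this long-standing question in [10]. Their second proof [11], which gives the geometric rate and covers more general problems, bounds the distance to the solution set by a residual. Such error bounds rest on the theorems of Hoffman [8] or Robinson [14]. De Pierro and Iusem [5] go through the linear convergence of a dual method. The recent short analysis of Gladin and Ibodova [7], for $\omega=1$ on a bounded box, also draws on Hoffman's theorem for general singular matrices.

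The proof in §5 never estimates a distance to the solution set. It drops the sign constraints on each coordinate subspace that the iterates visit infinitely often, and completes the square there.

Deducing convergence from an ascent inequality and a gradient inequality is a known pattern, see Polyak [13] and Attouch, Bolte and Svaiter [1]. Li and Pong [9] derive gradient inequalities from the Luo–Tseng error bound. Chen, Pan and Qi [2] obtain them for problems on a sphere by restricting quadratic forms to the spans of faces, which is close in spirit to our step. I do not know an earlier source for the direct argument of Lemma 5.1, which treats solvable and unsolvable problems together.

## 3. The Method: Preliminaries

Norms are Euclidean. Diagonalizing $M$ shows that

$$\|Mx\|^2\le\|M\|\,(-x^TMx)\qquad\text{for all }x. \tag{3.1}$$

Write $M=A_L-I+A_R$, with $A_L$ strictly lower triangular and $A_R=A_L^T$. Fix $0<\omega<2$ and $u^0\ge0$. For $r\ge1$ the method ([6], (4.5–6)) determines $u^r,y^r$ by

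$$-u^r+y^r=-u^{r-1}-\omega\,(A_Lu^r-u^{r-1}+A_Ru^{r-1}-p), \tag{3.2}$$

$$u^r\ge0,\qquad y^r\ge0,\qquad (u^r)^Ty^r=0.$$

Thus, for $j=1,\dots,n$ in turn, $y^r_j$ and $u^r_j$ are the positive and negative parts of the $j$-th component on the right of (3.2). We put

$$w^r=y^r/\omega,\qquad d^r=u^r-u^{r-1},\qquad \phi(u)=\tfrac12u^TMu-p^Tu,$$

$$N=\left(\tfrac1\omega-1\right)I+A_R,\qquad \gamma=\tfrac1\omega-\tfrac12>0.$$

The first lemma is standard [3, 12]. It says that each iterate solves a perturbed copy of (1.1), and that $\phi$ ascends.

**Lemma 3.1:** For $r\ge1$,

$$Mu^r+w^r=p+Nd^r,\qquad u^r\ge0,\quad w^r\ge0,\quad (u^r)^Tw^r=0, \tag{3.3}$$

$$\phi(u^r)-\phi(u^{r-1})\ge\gamma\|d^r\|^2. \tag{3.4}$$

**Proof:** The bracket in (3.2) equals $Mu^r-p-(A_R-I)d^r$, which gives (3.3). With $d=d^r$ it follows that

$$\phi(u^r)-\phi(u^{r-1})=d^T(Mu^r-p)-\tfrac12d^TMd=d^T\left(N-\tfrac12M\right)d-d^Tw^r.$$

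Here $N-\tfrac12M$ is $\gamma I$ plus the skew matrix $\tfrac12(A_R-A_L)$, and $-d^Tw^r=(u^{r-1})^Tw^r\ge0$. ∎

## 4. Convergence of the Method

Let $R$ be an infinite set of positive integers. We begin with Eckhardt's main theorem.

**Theorem 4.1:** If $\{u^r\}_{r\in R}$ is bounded, then $y^r/\omega$ converges along $R$ to a vector $y^*$. For every accumulation point $u^*$ of $\{u^r\}_{r\in R}$, the pair $u^*,y^*$ solves (1.1).

**Proof:** The nondecreasing sequence $\phi(u^r)$ is bounded on $R$, so it converges, and $d^r\to0$ by (3.4). For $r,s\in R$ let $x=u^r-u^s$. Complementarity gives

$$x^T(w^r-w^s)=-(u^r)^Tw^s-(u^s)^Tw^r\le0.$$

Subtracting the equations (3.3) for $r$ and $s$ and multiplying by the bounded vector $x$, we get

$$0\le-x^TMx\le x^TN(d^s-d^r)\longrightarrow0\qquad(r,s\to\infty\text{ in }R).$$

By (3.1), $\{Mu^r\}_{r\in R}$ is a Cauchy sequence. Hence $w^r=p-Mu^r+Nd^r$ has a limit $y^*$ along $R$. Letting $u^r\to u^*$ in (3.3) gives (1.1). ∎

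For the unbounded case write $v^r=u^r/\|u^r\|$ whenever $u^r\ne0$.

**Theorem 4.2:** If $\|u^r\|\to\infty$ along $R$, then $Mv^r\to0$ along $R$. Every accumulation point $v^*$ of $\{v^r\}_{r\in R}$ satisfies $v^*\ge0$, $v^*\ne0$ and $p^Tv^*\le0$.

**Proof:** Dividing $-\phi(u^r)\le-\phi(u^0)$ by $\|u^r\|$ gives

$$\tfrac12\|u^r\|\left(-(v^r)^TMv^r\right)+p^Tv^r\le-\phi(u^0)/\|u^r\|\longrightarrow0.$$

The first term is nonnegative, so $p^Tv^*\le0$. Since $p^Tv^r$ is bounded, the first term is also bounded. Hence $(v^r)^TMv^r\to0$, and $Mv^r\to0$ by (3.1). Finally, $v^*$ is a limit of nonnegative unit vectors. ∎

**Corollary 4.1:** Suppose that some vector $v$, for instance an accumulation point of $\{v^r\}$, satisfies $v\ge0$, $Mv=0$ and $p^Tv<0$. Then (1.1) is unsolvable, and $\|u^r\|\to\infty$.

**Proof:** A solution $u,y$ would give $p^Tv=u^TMv+y^Tv\ge0$. A bounded subsequence would have an accumulation point, and Theorem 4.1 would yield a solution. ∎

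This proves both theorems and the corollary of [6], §5.

## 5. Instability and Convergence of the Whole Sequence

The results above leave room for an unbounded subsequence with $p^Tv^*=0$. Eckhardt devotes §6 of [6] to an elimination procedure for that case. We now exclude it, and at the same time obtain a stronger form of Theorem 4.1 without using that theorem.

Let

$$\phi_\infty=\lim_{r\to\infty}\phi(u^r)\in\mathbb R\cup\{+\infty\},\qquad \Delta_r=\phi_\infty-\phi(u^r)\in[0,\infty].$$

**Lemma 5.1:** There are $K>0$ and $r_0\ge1$ such that

$$\min\{1,\Delta_r\}\le K\|d^r\|^2\qquad\text{for all }r\ge r_0. \tag{5.1}$$

**Proof:** There are finitely many possible supports $\{j: u^r_j>0\}$. From some index $r_0$ on, only those appear that appear infinitely often. It therefore suffices to find $K$ for the iterates having one such support $J$.

Let $q$ be the restriction of $\phi$ to the whole subspace $E=\{x: x_j=0\text{ for }j\notin J\}$. Infinitely many iterates lie in $E$, so $\sup q\ge\phi_\infty$.

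Suppose $u^r$ has support $J$. Then $w^r$ is orthogonal to $E$ by complementarity, and $\nabla q(u^r)$ is the orthogonal projection of $Mu^r-p=Nd^r-w^r$ onto $E$. Consequently

$$\Delta_r\le\sup q-q(u^r),\qquad \|\nabla q(u^r)\|\le\|N\|\,\|d^r\|. \tag{5.2}$$

In suitable orthonormal coordinates on $E$,

$$q=\sum_i\left(b_it_i-\tfrac12\lambda_it_i^2\right),\qquad\lambda_i\ge0,$$

and $\nabla q$ has components $b_i-\lambda_it_i$. Empty sums are zero. If $\lambda_i=0\ne b_i$ for some $i$, then $1\le\|\nabla q\|^2/b_i^2$ everywhere. Otherwise, completing squares gives

$$\sup q-q=\sum_{\lambda_i>0}\frac{(b_i-\lambda_it_i)^2}{2\lambda_i}.$$

In both cases $\min\{1,\sup q-q\}\le C\|\nabla q\|^2$ on $E$ for some constant $C$. Now (5.1) follows from (5.2). ∎

**Theorem 5.1:** Let $M$ be as in §1, $0<\omega<2$ and $u^0\ge0$.

(a) If (1.1) is solvable, there are a solution $u^*,y^*$ and a number $0<\rho<1$ such that

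$$\|u^r-u^*\|+\|y^r/\omega-y^*\|=O(\rho^r).$$

(b) If (1.1) is unsolvable, then

$$\|u^r\|\to\infty,\qquad Mv^r\to0,\qquad \limsup_{r\to\infty}p^Tv^r<0.$$

**Proof:** We distinguish two cases.

1. Let $\phi_\infty<\infty$. Then $\Delta_r\to0$, and for large $r$ the inequalities (5.1) and (3.4) give

   $$\Delta_r\le K\|d^r\|^2\le\frac K\gamma(\Delta_{r-1}-\Delta_r).$$

   Thus $\Delta_r\le\rho^2\Delta_{r-1}$ with $\rho=\sqrt{K/(K+\gamma)}<1$. Since $\gamma\|d^r\|^2\le\Delta_{r-1}$, we have $\|d^r\|=O(\rho^r)$. Summing the geometric series shows that $u^r$ converges with error $O(\rho^r)$. By (3.3) so does $w^r$, and the limits solve (1.1).

2. Let $\phi_\infty=\infty$. Then $\|u^r\|\to\infty$, because $\phi$ is bounded on bounded sets, and $Mv^r\to0$ by Theorem 4.2. By (5.1), $\|d^r\|\ge\delta:=K^{-1/2}$ for $r\ge r_0$. Semidefiniteness and (3.4) give

   $$-p^Tu^r\ge\phi(u^r)\ge\phi(u^{r_0})+\gamma\delta\sum_{s=r_0+1}^r\|d^s\|\ge\phi(u^{r_0})+\gamma\delta\,\|u^r-u^{r_0}\|.$$

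   Division by $\|u^r\|$ yields $\limsup p^Tv^r\le-\gamma\delta<0$. There is no solution $u,y$, since it would give $p^Tv^r\ge u^TMv^r\to0$.

So the first case occurs exactly when (1.1) is solvable, and both assertions follow. ∎

A bounded subsequence rules out (b), so Theorem 5.1 contains Theorem 4.1. An unbounded subsequence rules out (a), which gives the following corollary.

**Corollary 5.1:** If $\{u^r\}$ is unbounded, then (1.1) is unsolvable and $p^Tv^*<0$ for every accumulation point $v^*$ of $\{v^r\}$.

In exact arithmetic, the elimination procedure of [6], §6 is therefore not needed for convergence.

## 6. Example

Take $\omega=1$, $u^0=0$, $\varepsilon\ge0$ and

$$M=\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad p=\begin{pmatrix}-1\\1-\varepsilon\end{pmatrix}.$$

The vector $v=(1,1)^T$ satisfies $Mv=0$ and $p^Tv=-\varepsilon$. For $r\ge1$ the iterates are

$$u^r=\bigl(1+(r-1)\varepsilon,\ r\varepsilon\bigr)^T,\qquad y^r=0.$$

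For $\varepsilon=0$ the problem is unstable in the sense of [6], Definition 6.1, and its solutions $u=(1+t,t)^T$, $t\ge0$, form an unbounded set. The iterates nevertheless stay at the solution $(1,0)^T$.

For $\varepsilon>0$ there is no solution, and $p^Tv^r\to-\varepsilon/\sqrt2$. The limit is negative, as Theorem 5.1 requires, but it can be arbitrarily close to zero. Eckhardt's warning about sensitivity to data errors thus remains valid.

## References

1. ATTOUCH, H., BOLTE, J., SVAITER, B. F. Convergence of descent methods for semi-algebraic and tame problems. Math. Program. 137, 91–129 (2013).

2. CHEN, Y., PAN, S., QI, A. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392 (2026).

3. COTTLE, R. W., PANG, J.-S., STONE, R. E. The Linear Complementarity Problem. Boston: Academic Press 1992.

4. CRYER, C. W. The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control 9, 385–392 (1971).

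5. DE PIERRO, A. R., IUSEM, A. N. Convergence properties of iterative methods for symmetric positive semidefinite linear complementarity problems. Math. Oper. Res. 18, 317–333 (1993).

6. ECKHARDT, U. Quadratic programming by successive overrelaxation. Report Jül-1064-MA, Kernforschungsanlage Jülich (1974).

7. GLADIN, E., IBODOVA, E. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240 (2026).

8. HOFFMAN, A. J. On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards 49, 263–265 (1952).

9. LI, G., PONG, T. K. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. arXiv:1602.02915 (2016).

10. LUO, Z.-Q., TSENG, P. On the convergence of a matrix splitting algorithm for the symmetric monotone linear complementarity problem. SIAM J. Control Optim. 29, 1037–1060 (1991).

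11. LUO, Z.-Q., TSENG, P. Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. SIAM J. Optim. 2, 43–54 (1992).

12. MANGASARIAN, O. L. Solution of symmetric linear complementarity problems by iterative methods. J. Optim. Theory Appl. 22, 465–485 (1977).

13. POLYAK, B. T. Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. 3, 864–878 (1963).

14. ROBINSON, S. M. Some continuity properties of polyhedral multifunctions. Math. Programming Study 14, 206–214 (1981).
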